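\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}

\title[Sharp Limits on Stepsize Growth]{Sharp Limits on Stepsize Growth for an Accelerated Linesearch Method with Standard Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The accelerated method of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani uses Nesterov's momentum and the largest stepsize that passes a zeroth-order test without exceeding the previous stepsize. We determine how far the last restriction can be relaxed when the rest of the method is unchanged. If the stepsize may grow by a prescribed finite factor $q_k\ge1$ at iteration $k$, the worst-case error after $N$ iterations remains $\bO(N^{-2})$ if and only if $\prod_k q_k<\infty$. For $q_k=1+c/k$ with $c>0$, this error is $\Theta(N^{-2+2c/3})$, whereas the same total growth granted in jumps at the powers of two gives $\Theta(N^{-2+c})$. The upper bounds hold for convex composite problems in any dimension. The lower bounds use smooth functions of one variable that depend on $N$. We also find the exact threshold for a fixed function. With $q_k=1+c/k$, the objective values converge to the minimum from every starting point, for every smooth convex function on $\R^d$ with bounded level sets, if and only if $c\le 9/2$. For larger $c$, they can tend to infinity on a Huber function.
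\end{abstract}

\maketitle

\section{Introduction}

A linesearch lets a first-order method adapt to the local curvature of the objective. In accelerated methods, this adaptation is often allowed in one direction only: a single visit to a region of high curvature shortens all later steps. In this paper, we compute the worst-case cost of letting the stepsize grow back.

Consider minimizing $F=f+h$ over $\R^d$, where $f$ is convex and $L$-smooth and $h$ is convex. The authors of \cite{RGM} accept a stepsize $\lambda$ at a point $x$ when
\begin{equation}\label{test}
f(x-2\lambda G)\le f(x-\lambda G)-\lambda\langle G,\nabla f(x)\rangle+\frac{\lambda}{2}\|G\|^2,
\end{equation}
where $G=G^f_{\lambda h}(x)$ is the gradient mapping. Given $x_1=y_1$, an initial stepsize $\lambda_0>0$, and \emph{growth factors} $q_k\in[1,\infty)$, we study the iteration
\begin{equation}\label{alg}\tag{Alg.\,$q$}
\begin{cases}
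\beta_k=\dfrac{1+\sqrt{1+4\beta_{k-1}^2}}{2},\qquad \beta_0=0,\\[1mm]
\lambda_k=\max\{\lambda\in(0,q_k\lambda_{k-1}] \mid \text{\eqref{test} holds at } x_k\},\qquad G_k=G^f_{\lambda_k h}(x_k),\\[1mm]
y_{k+1}=x_k-\lambda_kG_k,\qquad x_{k+1}=y_{k+1}+\dfrac{\beta_k-1}{\beta_{k+1}}(y_{k+1}-y_k).
\end{cases}
\end{equation}
For $q_k\equiv1$, this is Algorithm~2 of \cite{RGM}, which has the rate $\bO(N^{-2})$ \cite[Theorem~3.1]{RGM}. The question of relaxing the condition $\lambda_k\le\lambda_{k-1}$ is raised in \cite[Remark~3.3]{RGM}. The following lines of work bear on it.

\textbf{(i) Non-increasing stepsizes \cite{Nes83,BT}:} The classical analysis uses an energy containing the product of the stepsize and the optimality gap. With growth factors, the same argument gives
\[
\bO(P_N N^{-2}),\qquad P_N:=q_1q_2\cdots q_N .
\]

\textbf{(ii) Summable growth \cite{LWL}:} Liu, Wang and Liu keep the momentum of FISTA and allow summable relative increases of the stepsize. Then $P_N$ is bounded and the accelerated rate is preserved.

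\textbf{(iii) Redesigned momentum \cite{Nes13,SGB,LL}:} Increasing stepsizes are compatible with the accelerated rate when the momentum is designed together with them; see also \cite[Appendix~B.3]{AST} and \cite{ACRtime}. Our lower bounds concern the standard momentum in \eqref{alg} and do not apply to these methods.

\textbf{(iv) Subcritical damping \cite{ACR,AAD20,AAD18}:} With a constant stepsize and momentum about $1-\alpha/k$, $\alpha<3$, the guaranteed rate has exponent $2\alpha/3$. For the associated differential inclusion, this exponent is attained by the function $|x|$ \cite{AAD18}. This work is the closest to ours in technique. In the continuous-time model of \cite{SBC}, a stepsize growing like $t^c$ can be removed by a change of time that lowers $\alpha$ from $3$ to $(6+c)/(2+c)$. This formal link suggests our exponent, and we borrow from these papers the use of a cross term in the energy and of $|x|$ as a model. Their results do not cover stepsizes that rise and fall under a linesearch.

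\textbf{Contributions.} Define the worst-case error of \eqref{alg} by
\begin{equation}\label{WN}
W_N:=\sup\frac{F(y_{N+1})-F(x^*)}{L\|x_1-x^*\|^2},
\end{equation}
where the supremum is over all dimensions, all problems satisfying Assumption~\ref{assum}, and all $x_1\ne x^*$. Table~\ref{table} lists our results. The sufficient condition in (ii) turns out to be necessary. The classical bound in (i) is tight when the growth comes in dyadic jumps, but gradual growth costs only $P_N^{2/3}$.

\begin{table}[ht]
\centering\small
\caption{Results for \eqref{alg}, where $c>0$. In the second and third rows, $P_N=\Theta(N^c)$.}\label{table}
\begin{tabular}{llll}\hline
Growth factors & Problem & Result & Statement\\ \hline
arbitrary, finite & composite & $W_N=\bO(N^{-2})$ iff $\prod_kq_k<\infty$ & Corollary~\ref{cor:iff}\\
$1+c/k$ & composite & $W_N=\Theta(N^{-2+2c/3})$ & Corollary~\ref{cor:exact}\\
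$2^c$ at powers of two, else $1$ & composite & $W_N=\Theta(N^{-2+c})$ & Theorem~\ref{thm:jumps}\\
$1+c/k$ & fixed, smooth & always $f(y_k)\to\min f$ iff $c\le9/2$ & Theorem~\ref{thm:fixed}\\ \hline
\end{tabular}
\end{table}

Thus the rule $\lambda_k\le(1+c/k)\lambda_{k-1}$ loses the optimal rate for every $c>0$. For $c>3/2$, its worst case is worse than the $\bO(N^{-1})$ guarantee of the non-accelerated method in \cite[Theorem~2.3]{RGM}. For $c\ge3$, $W_N$ does not tend to zero, although no fixed smooth function with bounded level sets makes the method fail until $c$ exceeds $9/2$.

In the lower bounds, every stepsize is the one returned by the maximization in \eqref{alg}; we only choose the function and the starting point. For the bounds on $W_N$, the function is smooth and univariate, and both it and the product $\lambda_0L$ may depend on $N$.

\textbf{Underlying mechanism.} On $|x|$, suitably rescaled iterates move like a frictionless particle in the potential $\lambda|Y|$. Raising $\lambda$ multiplies only the potential energy, which on average is two thirds of the total. The test \eqref{test} lowers $\lambda$ when an iterate falls close to the kink, where there is almost no potential energy to lose. The proofs turn this picture into estimates for the discrete iteration.

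Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:fixed} treats a fixed function, and Section~\ref{sec:conc} lists the remaining questions.

\textbf{Notation.} The norm is Euclidean, $z_+=\max\{z,0\}$, and
$G^f_{\lambda h}(x)=\lambda^{-1}\big(x-\mathrm{prox}_{\lambda h}(x-\lambda\nabla f(x))\big)$.
The letter $C$ denotes positive constants that may change from line to line. They do not depend on $N$, on the running indices, or on the problem. We put $A_k:=\beta_k^2$, so that $A_k-A_{k-1}=\beta_k$. The ratio $\beta_{k-1}/\beta_k=(1-1/\beta_k)^{1/2}$ increases, so the increments $\beta_k-\beta_{k-1}=\beta_k/(\beta_k+\beta_{k-1})\in(\frac12,1]$ decrease. Hence $(\beta_k)$ is concave and, for $k\ge1$,
\begin{equation}\label{beta}
\frac{k+1}{2}\le\beta_k\le k,\qquad \frac{\beta_k}{k}\ \text{is non-increasing},\qquad \beta_k=\frac k2+\bO(\ln(k+1)).
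\end{equation}

\section{Upper Bounds for Growing Stepsizes}\label{sec:upper}

We supplement the classical energy inequality with a second inequality, which limits the share of the energy that the optimality gap can hold over time.

\subsection{Preliminaries}

\begin{assumption}[Problem class]\label{assum}
The function $f\colon\R^d\to\R$ is convex with $L$-Lipschitz gradient, where $L\ge1/(3\lambda_0)$. The function $h$ is closed, proper and convex, $F=f+h$ has bounded level sets, and $x^*$ is a minimizer of $F$.
\end{assumption}

The condition on $L$ can always be met by enlarging $L$. Multiplying $F$ by a positive constant and dividing $\lambda_0$ by it leaves the iterates unchanged. Therefore, $W_N$ does not depend on $\lambda_0$, and we may choose $\lambda_0$ freely in lower bounds.

We translate so that $x^*=0$, and write $R=\|x_1\|$ and $\delta_k=F(y_k)-F(x^*)$. In the variables $u_k:=\beta_kx_k-(\beta_k-1)y_k$ and $Y_k:=A_{k-1}y_k$, the iteration reads
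\begin{equation}\label{uY}
u_{k+1}=u_k-\beta_k\lambda_kG_k,\qquad Y_{k+1}=Y_k+\beta_ku_{k+1},\qquad A_kx_k=Y_k+\beta_ku_k,
\end{equation}
with $u_1=x_1$ and $Y_1=0$. With the convention $U_1=0$, define
\begin{gather*}
U_k=\lambda_{k-1}A_{k-1}\delta_k,\qquad K_k=\tfrac12\|u_k\|^2,\qquad S_k=\langle Y_k,u_k\rangle,\\
Z_k=\tfrac12\|Y_k\|^2,\qquad D_k=\frac{\lambda_kA_k}{9L}\|G_k\|^2 .
\end{gather*}

\begin{lemma}[One-step inequalities]\label{lem:step}
Under Assumption~\ref{assum}, the following hold for all $k\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item {\bf Accepted steps:} $\lambda_k\ge1/(3L)$ and $\langle\nabla f(x_k)-\nabla f(y_{k+1}),G_k\rangle\le\frac12\|G_k\|^2$.
\item {\bf Descent with a margin:} For all $z\in\R^d$,
\[
F(y_{k+1})\le F(z)+\langle G_k,x_k-z\rangle-\Big(\frac{\lambda_k}{2}+\frac1{9L}\Big)\|G_k\|^2 .
\]
\item {\bf Energy inequality:} $U_{k+1}+K_{k+1}+D_k\le q_kU_k+K_k$.
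\item {\bf Virial inequalities:} $S_{k+1}-S_k\le\beta_k(K_k+K_{k+1}-U_{k+1})$ and $Z_{k+1}-Z_k\le\beta_kS_{k+1}$.
\end{enumerate}
\end{lemma}

Part (i) is from \cite{RGM}, as are (ii) and (iii) for $q_k=1$ without the terms containing $1/(9L)$. These extra terms will produce the threshold $9/2$. Part (iv) is a discrete form of the virial theorem of mechanics: up to a telescoping term, $U$ is at most twice $K$.

\begin{proof}
Write $x,\lambda,G,x^+$ for $x_k,\lambda_k,G_k,y_{k+1}$.

Part (i): The test \eqref{test} is equivalent to
\begin{equation}\label{inttest}
\int_1^2\langle\nabla f(x)-\nabla f(x-s\lambda G),G\rangle\,ds\le\tfrac12\|G\|^2 .
\end{equation}
The left side is at most $\frac32L\lambda\|G\|^2$. So every stepsize up to $1/(3L)$ passes, and $\lambda_k\ge1/(3L)$ by induction. The integrand is non-decreasing in $s$, and its value at $s=1$ gives the second claim.

Part (ii): Write $\langle\nabla f(x)-\nabla f(x^+),G\rangle=a\|G\|^2$ with $a\le\frac12$. Smoothness and convexity give \cite[Theorem~2.1.5]{Nes18}
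\[
f(x)\ge f(x^+)+\lambda\langle\nabla f(x^+),G\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(x^+)\|^2 .
\]
By Cauchy--Schwarz, $f(x^+)\le f(x)-\lambda\langle\nabla f(x),G\rangle+\big(\lambda a-\frac{a^2}{2L}\big)\|G\|^2$. Moreover,
\[
\frac\lambda2-\lambda a+\frac{a^2}{2L}\ge\frac1L\Big(\frac16-\frac a3+\frac{a^2}2\Big)\ge\frac1{9L}.
\]
It remains to add $f(x)\le f(z)+\langle\nabla f(x),x-z\rangle$ and $h(x^+)\le h(z)+\langle G-\nabla f(x),x^+-z\rangle$. The latter holds because $G-\nabla f(x)\in\partial h(x^+)$.

Part (iii): Combine (ii) at $z=y_k$ and at $z=0$ with weights $\lambda_kA_{k-1}$ and $\lambda_k\beta_k$. This yields
\[
U_{k+1}-\frac{\lambda_k}{\lambda_{k-1}}U_k+D_k\le\beta_k\lambda\langle G,u_k\rangle-\tfrac12A_k\lambda^2\|G\|^2=K_k-K_{k+1}.
\]

Part (iv): By \eqref{uY},
\[
S_{k+1}-S_k=\langle Y_{k+1}-Y_k,u_k\rangle+\langle Y_{k+1},u_{k+1}-u_k\rangle
=\beta_k\big(\langle u_{k+1},u_k\rangle-\lambda A_k\langle G,x^+\rangle\big).
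\]
Part (ii) at $z=0$ gives $\lambda A_k\langle G,x^+\rangle\ge U_{k+1}-\frac12\|u_{k+1}-u_k\|^2$, and the first inequality follows. The second follows from $Z_{k+1}-Z_k=\beta_kS_{k+1}-A_kK_{k+1}$.
\end{proof}

Iterating (iii), and using (i) and \eqref{beta}, we recover the classical bounds
\begin{equation}\label{classical}
U_{k+1}+K_{k+1}+D_k\le\tfrac12P_kR^2,\qquad W_N\le 6P_NN^{-2}.
\end{equation}

\subsection{Composite minimization with gradual growth}

\begin{theorem}[Two-thirds upper bound]\label{thm:upper}
Let $c>0$ and $q_k\le1+c/k$ for all $k$. Under Assumption~\ref{assum}, the iterates of \eqref{alg} satisfy
\[
F(y_{N+1})-F(x^*)\le CLR^2N^{-2+2c/3},\qquad \sum_{k\ge1}k^{2-2c/3}\|G_k\|^2\le CL^2R^2,
\]
where $C$ depends only on $c$.
\end{theorem}

\begin{proof}
Put $\sigma=2c/3$ and
\[
a_k=k^{-\sigma},\qquad a_k'=\frac{a_k-a_{k+1}}{2\beta_k},\qquad a_k''=\frac{a_k'-a_{k+1}'}{\beta_k}.
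\]
The sequences $a_k-a_{k+1}$ and $1/\beta_k$ are positive, decreasing and convex, hence so is $a_k'$. It follows that $a_k''$ is positive and decreasing. Since $\beta_k\sim k/2$ and $\beta_k/\beta_{k+1}=1-1/k+o(1/k)$, we have $a_k'\sim\sigma k^{-\sigma-2}$ and $a_k''\sim2\sigma(\sigma+2)k^{-\sigma-4}$. Also,
\[
\frac{2a_{k-1}}{a_k+a_{k+1}}=1+\frac ck+\frac{\sigma^2+\sigma/4}{k^2}+\bO(k^{-3}).
\]
Thus there is $\bar k\ge2$, depending only on $c$, such that
\begin{equation}\label{weights}
q_k\frac{a_k+a_{k+1}}2\le a_{k-1}\quad\text{and}\quad(a_k')^2\le a_ka_k''\qquad\text{for }k\ge\bar k .
\end{equation}
Define
\[
\mathcal E_k=a_{k-1}U_k+a_kK_k+a_k'S_k+a_k''Z_k .
\]
For $k\ge\bar k$, the last three terms form a nonnegative quadratic form in $(u_k,Y_k)$, so $\mathcal E_k\ge a_{k-1}U_k$.

Multiply the energy inequality by $(a_k+a_{k+1})/2$ and the two virial inequalities by $a_k'$ and $a_k''$, respectively. Their sum is
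\begin{multline*}
a_kU_{k+1}+a_{k+1}K_{k+1}+a_{k+1}'S_{k+1}+a_k''Z_{k+1}+\frac{a_k+a_{k+1}}2D_k\\
\le q_k\frac{a_k+a_{k+1}}2U_k+a_kK_k+a_k'S_k+a_k''Z_k .
\end{multline*}
By \eqref{weights} and $a_k''\ge a_{k+1}''$, we obtain $\mathcal E_{k+1}+a_{k+1}D_k\le\mathcal E_k$ for $k\ge\bar k$. For $k\le\bar k$, \eqref{classical} and \eqref{uY} bound $U_k,K_k,D_k,|S_k|$ and $Z_k$ by $CR^2$. Consequently, for all $N$,
\[
a_NU_{N+1}+\sum_{k=1}^Na_{k+1}D_k\le CR^2 .
\]
Both claims follow from $\lambda_k\ge1/(3L)$ and $A_k\ge k^2/4$.
\end{proof}

\begin{remark}[Other linesearches]
The proof uses the maximality of $\lambda_k$ only through $\lambda_k\ge1/(3L)$. It therefore covers backtracking from $q_k\lambda_{k-1}$ with a factor $\gamma\in(0,1)$, after replacing $L$ by $L/\gamma$. The bound on $F(y_{N+1})-F(x^*)$ does not need the terms $D_k$, so it also holds for FISTA with the usual test of \cite{BT} and these growth factors.
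\end{remark}

\section{Lower Bounds for Growing Stepsizes}\label{sec:lower}

We construct orbits on $|x|$ that cross the origin at prescribed iterations, and we transfer them to smooth functions. The growth factors are arbitrary unless stated otherwise.

\subsection{A one-dimensional model}

A \emph{model orbit} is a real sequence generated by the updates of $x_k$ and $y_k$ in \eqref{alg} with
\begin{equation}\label{model}
\lambda_k=\min\{q_k\lambda_{k-1},\tfrac47|x_k|\},\qquad G_k=\operatorname{sign}x_k .
\end{equation}
Zero stepsizes are allowed here. The product $\lambda_kG_k$ is the projection of $\frac47x_k$ onto $[-q_k\lambda_{k-1},q_k\lambda_{k-1}]$, so model orbits depend continuously on their initial data. Multiplying all points by $a\ne0$ and all stepsizes by $|a|$ gives another model orbit.

Let $H_\eta$ be the Huber function, equal to $x^2/(2\eta)$ for $|x|\le\eta$ and to $|x|-\eta/2$ otherwise. It is $(1/\eta)$-smooth.

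\begin{lemma}[Smooth realization]\label{lem:real}
Consider a model orbit with $x_1=1$ and $\lambda_0>0$.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item {\bf Huber function:} As long as $|x_k|\ge7\eta$, the orbit is the run of \eqref{alg} on $f=H_\eta$, $h=0$.
\item {\bf Record position:} If $x_1,\dots,x_N$ are nonzero and $\xi:=|x_N|-\max_{k<N}|x_k|>0$, then $W_N\ge\xi^2/8$, by a problem with $d=1$ and $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i): By symmetry, take $x\ge7\eta$, so that $G=1$. For $\lambda=\frac47x$, the points in \eqref{test} are $\frac37x$ and $-\frac17x$, and the test holds with equality. The left side of \eqref{inttest} is non-decreasing in $\lambda$. It is strictly larger for $\lambda>\frac47x$ than for $\lambda=\frac47x$, because $f'$ is strictly increasing near $0$, which corresponds to $s=\frac74$. Hence exactly the stepsizes $\lambda\le\frac47x$ pass.

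Part (ii): Put $b=\max_{k<N}|x_k|$ and $\eta=\frac17\min_{k\le N}|x_k|$, and take $L\ge\max\{1/\eta,1/(3\lambda_0)\}$. The function
\[
f(x)=H_\eta(x)+\frac L2(|x|-b)_+^2
\]
is convex and $L$-smooth, with minimum $f(0)=0$. The argument of (i) applies to it whenever $7\eta\le|x|\le b$, so \eqref{alg} produces $x_1,\dots,x_N$. By Lemma~\ref{lem:step}(i), $|f'(y_{N+1})|\ge\frac12|f'(x_N)|\ge\frac12L\xi$. Therefore, $f(y_{N+1})\ge f'(y_{N+1})^2/(2L)\ge L\xi^2/8$.
\end{proof}

\subsection{Orbits with prescribed crossings}

We encode the state of a model orbit by the affine function $\ell_k(t):=Y_k+u_k(t-A_{k-1})$. By \eqref{uY},
\begin{equation}\label{line}
\ell_k(A_{k-1})=Y_k,\qquad \ell_k(A_k)=A_kx_k,\qquad \ell_{k+1}(t)=\ell_k(t)-\beta_k\lambda_kG_k(t-A_{k-1}).
\end{equation}
Let $I_k:=[A_k-\beta_k/2,\,A_k)$. A \emph{launch at $p$} is a model orbit started at index $p$ in one of two ways.
\begin{itemize}[leftmargin=7mm]
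\item For $p\ge20$, the parameter is $\tau\in I_p$, and $\ell_p(t)=t-\tau$, $\lambda_p=\frac47x_p=\frac47(1-\tau/A_p)$.
\item For $p=1$, the parameter is $\lambda_0\in(0,\frac47]$, and $x_1=1$. Here $\ell_1(t)=t-\tau$ with $\tau=0$.
\end{itemize}
A \emph{flight} is a block of indices $p\le k<r$ on which $x_k$ keeps its sign. For such a block, put
\[
n=r-p,\qquad T=\sum_{k=p}^{r-1}\beta_k,\qquad s_k=\frac{A_{k-1}-A_{p-1}}{T}\quad(p\le k\le r).
\]
Since $\beta_k\ge k\beta_r/r$ for $k\le r$, we have $T\ge n\beta_r/2$. Hence the points $0=s_p<\dots<s_r=1$ have gaps at most $2/n$.

Fix numbers $0\le\varepsilon_k\le\ln q_k$. They specify how much of the growth we count in the estimates and have no effect on the orbit. Define
\begin{equation}\label{Gamma}
\Delta=\sum_{k=p}^{r-1}\varepsilon_k,\qquad
w(s)=\exp\Big(\sum_{i=p}^{k}\varepsilon_i\Big)\ \text{ on }[s_k,s_{k+1}),\qquad
\Gamma=\frac{\int_0^1s\,w(s)\,ds}{\int_0^1(1-s)w(s)\,ds}.
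\end{equation}
Since $w$ is non-decreasing, $\Gamma\ge1$.

\begin{lemma}[One flight]\label{lem:flight}
Let $p=1$ or $p\ge20$, let $n=r-p\ge200$, and let $\tau'\in I_r$. There is a launch at $p$ with $x_k>0$ for $p\le k<r$ and $\ell_r(t)=-v(t-\tau')$ for some $v>0$. It has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item {\bf First stepsize:} $\lambda_p\le(2/T)(1+500/n^2)$.
\item {\bf Last stepsize:} $\lambda_{r-1}\ge2v/T$.
\item {\bf Amplification:} $v\ge(1-100e^{2\Delta}/n)\,\Gamma$.
\item {\bf All stepsizes:} $\lambda_k\ge P_p/(P_rT)$ for $p\le k<r$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) say that a slightly longer flight can follow with a \emph{reduction} of the stepsize, which is what the linesearch is able to supply. Part (iii) measures the gain in speed.

\begin{proof}
\emph{Step 1: the test is inactive inside a long flight.} Consider any launch with $x_k>0$ for $p\le k<r$. On this range $u_k$ decreases and $Y_{k+1}\ge\frac37A_kx_k>0$. By \eqref{line},
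\begin{equation}\label{lever}
\ell_r(t)=t-\tau-\sum_{k=p}^{r-1}\beta_k\lambda_k(t-A_{k-1}).
\end{equation}
Call an index $p<k<r$ \emph{tight} if $\lambda_k=\frac47x_k$. We claim that
\begin{equation}\label{tight}
k\text{ tight}\quad\Longrightarrow\quad k\ge r-9\ \text{ and }\ Y_{k+1}\ge Y_r .
\end{equation}
For $\max\{p+2,20\}\le k<r$, we have $\beta_k\le1.1\beta_{k-1}$ and $\beta_{k-1}u_k=Y_k-Y_{k-1}\le Y_k$. Thus
\begin{equation}\label{twoone}
A_kx_k\le2.1\,Y_k .
\end{equation}
If such a $k$ is tight, then $Y_{k+1}=\frac37A_kx_k\le0.9Y_k$. Since $u_i$ decreases and $\beta_i$ increases, all increments $Y_{i+1}-Y_i=\beta_iu_{i+1}$ with $k\le i<r$ are at most $-Y_k/10$. As $Y_r>0$, this proves \eqref{tight} for these $k$.

No earlier index is tight. To see this, note that if $k$ is tight and $0<x_{k+1}\le x_k$, then $\lambda_{k+1}=\frac47x_{k+1}$. If $p\ge20$ and $p+1$ were tight, then \eqref{twoone} would give $A_{p+2}x_{p+2}\le0.9A_{p+1}x_{p+1}$, making $p+2$ tight. If $p=1$, induction gives $x_{k+1}\le y_{k+1}\le x_k$ during the flight, so a tight index below $20$ would make $20$ tight. Both conclusions contradict $n\ge200$, and \eqref{tight} is proved.

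In particular, $\lambda_k=\lambda_pP_k/P_p$ for $p\le k\le r-10$. Evaluating \eqref{lever} at $t=A_{r-1}$ gives
\[
0<Y_r\le T-\lambda_pT^2\int_0^{s_{r-9}}(1-s)\,ds\le T-\frac{\lambda_pT^2}{2}\Big(1-\frac{18^2}{n^2}\Big).
\]
So (i) holds for every launch that is positive on $p\le k<r$.

\emph{Step 2: existence.} For a launch at $p$, let $i>p$ be the first index with $x_i\le0$. Since $Y_i>0$, the function $\ell_i$ is decreasing and has a zero $\tau^+\in(A_{i-1},A_i]$. Put $\tau^+=\infty$ if there is no such index.

The value $\tau^+\in(0,\infty]$ is continuous in the launch parameter. If $x_i<0$, nearby launches have the same index $i$. If $x_i=0$, then $\lambda_i=0$, $\ell_{i+1}=\ell_i$ and $x_{i+1}<0$. Nearby launches then have index $i$ or $i+1$, and in both cases their zero is close to $A_i$. If $\tau^+=\infty$, nearby launches stay positive for any given number of steps.

As $\tau\uparrow A_p$, or $\lambda_0\downarrow0$ when $p=1$, each $\lambda_k$ tends to zero because the growth factors are finite. Hence $\tau^+\to\infty$.

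At the other end of the parameter interval, the launch cannot be positive on all of $p\le k<r$. For $p\ge20$, it has $\lambda_p=2/(7\beta_p)$, which violates (i) since $T\ge n\beta_p$. For $p=1$ and $\lambda_0=\frac47$, the index $2$ would be tight. So $\tau^+\le A_{r-1}$ there. The intermediate value theorem gives a launch with $\tau^+=\tau'$, and for this launch $i=r$.

\emph{Step 3: proof of (ii).} We have $Y_r=v(\tau'-A_{r-1})\ge v\beta_r/2$. By \eqref{tight}, every tight $k$ satisfies
\begin{equation}\label{tightstep}
\lambda_k=\frac{4Y_{k+1}}{3A_k}\ge\frac{Y_r}{A_r}\ge\frac{v}{2\beta_r}\ge\frac{2v}{T}.
\end{equation}
The stepsize can decrease only at tight indices, so (ii) follows if there is one. Otherwise $\lambda_k\le\lambda_{r-1}$ throughout the flight, and \eqref{lever} at $t=\tau$ gives
\[
v(\tau'-\tau)=\sum_{k=p}^{r-1}\beta_k\lambda_k(A_{k-1}-\tau)\le\frac{\lambda_{r-1}}2(A_{r-1}-\tau)^2\le\frac{\lambda_{r-1}}{2}T(\tau'-\tau).
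\]

\emph{Step 4: proof of (iii).} Let $\bar s$ be the mean of $s_p,\dots,s_{r-1}$ with weights $\beta_k\lambda_k$, and put $\bar t=A_{p-1}+T\bar s$. The sum in \eqref{lever} vanishes at $\bar t$, so
\begin{equation}\label{vbar}
v=\frac{\bar t-\tau}{\tau'-\bar t}\ge\frac{\bar s-2/n}{1-\bar s+2/n}.
\end{equation}
Deleting the last nine points does not raise the mean. On the remaining indices, $\lambda_k/w(s_k)$ is non-decreasing, so replacing $\lambda_k$ by $w(s_k)$ does not raise it either. Since $1\le w\le e^\Delta$ and the gaps are at most $2/n$,
\[
\bar s\ge\frac{\sum_{k=p}^{r-10}(s_{k+1}-s_k)\,s_kw(s_k)}{\int_0^1w}\ge\mu-\frac{20e^\Delta}{n},
\qquad \mu:=\frac{\int_0^1s\,w(s)\,ds}{\int_0^1w}.
\]
Here $\mu\ge\frac12$, $1-\mu\ge\frac12e^{-\Delta}$ and $\Gamma=\mu/(1-\mu)$. With $\zeta=22e^\Delta/n$, inequality \eqref{vbar} yields
\[
v\ge\frac{\mu-\zeta}{1-\mu+\zeta}\ge\Gamma\Big(1-\frac\zeta\mu-\frac{\zeta}{1-\mu}\Big)\ge\Gamma\Big(1-\frac{88e^{2\Delta}}n\Big).
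\]

\emph{Step 5: proof of (iv).} Comparing slopes in \eqref{lever} gives $1+v=\sum_k\beta_k\lambda_k\le T\lambda_pP_r/P_p$. This proves (iv) for $k=p$. Part (iii) with $\varepsilon_k\equiv0$ gives $v\ge\frac12$, so \eqref{tightstep} proves (iv) at tight indices. At the other indices the stepsize does not decrease.
\end{proof}

We now join flights. A \emph{mesh} is a sequence of integers $1=k_0<k_1<\cdots$. Let $n_j,T_j,\Delta_j,\Gamma_j$ be the quantities above for $(p,r)=(k_j,k_{j+1})$, and put $\Pi_j=\Gamma_0\cdots\Gamma_{j-1}$, with $\Pi_0=1$. We call the mesh \emph{admissible} for $(\varepsilon_k)$ if
\begin{equation}\label{adm}
n_j\le n_{j+1},\qquad n_j^3\ge1000k_{j+1},\qquad k_{j+2}\le10k_{j+1}\quad(j\ge0),\qquad\sum_{j\ge0}\frac{e^{2\Delta_j}}{n_j}\le10^{-6}.
\end{equation}

\begin{proposition}[Joining flights]\label{prop:chain}
For an admissible mesh, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
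\item {\bf Finite horizon:} If $J\ge1$, $100k_J\le N<100k_{J+1}$ and $\Pi_J\ge4$, then $W_N\ge C^{-1}\Pi_J^2N^{-2}$, by a problem with $d=1$ and $h=0$. The constant $C$ is absolute.
\item {\bf Infinite orbit:} There is a model orbit with $x_1=1$ and $\lambda_0>0$ such that
\[
\lambda_k\ge\frac{\Pi_jP_{k_j}}{2T_jP_{k_{j+1}}}\qquad\text{for all }j\ge0\text{ and }k_j\le k<k_{j+1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $J\ge1$ and $\tau_J\in I_{k_J}$, and apply Lemma~\ref{lem:flight} backward in time. For $j=J-1,\dots,1$, the target $\tau_{j+1}$ gives a launch at $k_j$ with parameter $\tau_j\in I_{k_j}$. The target $\tau_1$ then gives a launch at $1$ with parameter $\lambda_0$. Let $v_j$ be the corresponding amplifications, and put $\tau_0=0$, $V_0=1$ and $V_j=v_0\cdots v_{j-1}$.

We claim that the model orbit from $x_1=1$ with this $\lambda_0$ satisfies
\[
\ell_{k_j}(t)=(-1)^jV_j(t-\tau_j)\qquad(0\le j\le J),
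\]
and that for $j<J$ its $j$th flight is the $j$th launch scaled by $(-1)^jV_j$. By induction, it suffices to check that \eqref{model} selects $\lambda_{k_j}=\frac47|x_{k_j}|$ for $1\le j<J$.

The increments of $\beta_k$ exceed $\frac12$ and $n_j\ge n_{j-1}$, so $T_j\ge T_{j-1}+n_{j-1}^2/2$. Also $T_{j-1}\le n_{j-1}k_j$. Hence, by \eqref{adm},
\[
\frac{T_j}{T_{j-1}}\ge1+\frac{n_{j-1}}{2k_j}\ge1+\frac{500}{n_j^2}.
\]
Lemma~\ref{lem:flight}(i) for flight $j$ and Lemma~\ref{lem:flight}(ii) for flight $j-1$ now give
\[
\tfrac47|x_{k_j}|\le\frac{2V_j}{T_j}\Big(1+\frac{500}{n_j^2}\Big)\le\frac{2V_j}{T_{j-1}}\le\lambda_{k_j-1},
\]
which proves the claim. By Lemma~\ref{lem:flight}(iii) and \eqref{adm}, for every choice of $\tau_J$,
\begin{equation}\label{V}
V_j\ge\tfrac12\Pi_j\quad\text{and}\quad V_j\le1.001\,V_J\qquad(0\le j\le J).
\end{equation}

Part (i): On flight $0$, we have $|x_k|\le1\le V_J/2$. On flight $j$ with $1\le j<J$, \eqref{line} gives $|x_k|\le V_j(1-\tau_j/A_k)$, where $\tau_j\ge k_j^2/4$ and $A_k\le100k_j^2$. Therefore, $0<|x_k|\le0.999V_J$ for all $k<k_J$.

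Now let $\tau_J\uparrow A_{k_J}$ with $N$ fixed. For $k_J\le k\le N$, we have $\lambda_k/V_J\le P_N(1-\tau_J/A_{k_J})\to0$, and thus
\[
\frac{(-1)^Jx_k}{V_J}\longrightarrow1-\frac{A_{k_J}}{A_k}.
\]
This limit is strictly increasing in $k$. At $k=N-1$, it is at least $1-4k_J^2/N^2>0.999$. Its increment from $N-1$ to $N$ is
\[
\frac{A_{k_J}}{A_{N-1}\beta_N}\ge\frac{k_J^2}{4N^3}>\frac{1}{4\cdot10^6N},
\]
because $k_J>N/1000$. Also $x_{k_J}\ne0$, since $\tau_J<A_{k_J}$. For $\tau_J$ close enough to $A_{k_J}$, Lemma~\ref{lem:real}(ii) therefore applies with $\xi\ge V_J/(4\cdot10^6N)$, and \eqref{V} proves (i).

Part (ii): By Lemma~\ref{lem:flight}(iv) and \eqref{V}, the orbit built for $J$ satisfies the stated bounds for all $j<J$. Its initial stepsize lies in $(0,\frac47]$. Take a subsequence $J\to\infty$ along which these initial stepsizes converge. By continuity, the limiting orbit satisfies all the bounds. In particular, $\lambda_0\ge\lambda_1/q_1>0$.
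\end{proof}

\subsection{Worst-case rates}

It remains to choose the mesh and to estimate $\Gamma$. Suppose $\Delta\le1$ in \eqref{Gamma}, and put $\psi=\ln w\in[0,\Delta]$. Jensen's inequality gives $\ln\int_0^12sw\ge\int_0^12s\psi$. The inequalities $\ln z\le z-1$ and $e^\psi\le1+\psi+\Delta^2$ give $\ln\int_0^12(1-s)w\le\int_0^12(1-s)\psi+\Delta^2$. Subtracting, we obtain
\begin{equation}\label{gain}
\ln\Gamma\ge\sum_{k=p}^{r-1}2s_k(1-s_k)\varepsilon_k-\Delta^2 .
\end{equation}
The mean of $2s(1-s)$ over $[0,1]$ is $\frac13$, and the error is quadratic in the amplification. This is the source of the exponent $\frac23$.

For $2<m\le3$ and $\omega\in[0,1)$, we use the mesh
\begin{equation}\label{mesh}
k_0=1,\qquad k_j=\lceil\Lambda(j+\omega)^m\rceil\quad(j\ge1).
\end{equation}
For large $\Lambda$, the numbers $n_j$ and $k_{j+1}$ are within absolute constant factors of $\Lambda(j+1)^{m-1}$ and $\Lambda(j+1)^m$, respectively. Moreover, $k_2\ge2k_1$, the ratios $k_{j+2}/k_{j+1}$ are at most $9$, and the second differences of $\Lambda(j+\omega)^m$ on $j\ge1$ are at least $2\Lambda$. We can therefore fix $\Lambda=\Lambda(m)$ so that, for every $\omega$, the mesh is admissible whenever all $\Delta_j\le1$. On flight $j\ge1$, both $k$ and $\beta_k$ vary by a factor $1+\bO(1/j)$. Hence, uniformly in $\omega$,
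\begin{equation}\label{phase}
s_k=\frac{k-k_j}{n_j}+\bO(1/j)=\theta_k(\omega)+\bO(1/j),
\end{equation}
where $\theta_k(\omega)$ is the fractional part of $(k/\Lambda)^{1/m}-\omega$.

\begin{theorem}[Two-thirds lower bound]\label{thm:lower}
Let $0\le\varepsilon_k\le\ln q_k$ satisfy
\begin{equation}\label{blocks}
\sum_{k\ge1}\varepsilon_k=\infty,\qquad\sum_{i\ge1}\Big(\sum_{i^3\le k<(i+1)^3}\varepsilon_k\Big)^2<\infty .
\end{equation}
There is a constant $C$, depending on $(\varepsilon_k)$, such that for all large $N$,
\[
W_N\ge\frac1{CN^2}\exp\Big(\frac23\sum_{k\le N/1000}\varepsilon_k\Big).
\]
This remains true if the supremum in \eqref{WN} is restricted to $d=1$ and $h=0$.
\end{theorem}

\begin{proof}
Use \eqref{mesh} with $m=3$. Each flight meets a bounded number of the blocks in \eqref{blocks}, and each block meets at most two flights. So $\sum_j\Delta_j^2$ is at most a constant times the second series in \eqref{blocks}, uniformly in $\omega$. Setting finitely many $\varepsilon_k$ to zero affects only $C$. We may thus assume, for every $\omega$, that $\Delta_0=0$ and $\sum_j\Delta_j^2\le1$. In particular, the mesh is admissible.

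For large $N$, let $J=J(\omega)\ge1$ satisfy $100k_J\le N<100k_{J+1}$. Then $k_J>N/1000$. By \eqref{gain} and \eqref{phase},
\[
\ln\Pi_J\ge\sum_{k\le N/1000}2\theta_k(\omega)\big(1-\theta_k(\omega)\big)\varepsilon_k-C\sum_{j\ge1}\Big(\frac{\Delta_j}{j}+\Delta_j^2\Big).
\]
The last sum is bounded by Cauchy--Schwarz. If $\omega$ is uniform on $[0,1)$, so is each $\theta_k(\omega)$. Hence some $\omega$ satisfies
\[
\ln\Pi_J\ge\frac13\sum_{k\le N/1000}\varepsilon_k-C .
\]
For large $N$ this exceeds $\ln4$, and Proposition~\ref{prop:chain}(i) completes the proof.
\end{proof}

\begin{corollary}[Exact rate for gradual growth]\label{cor:exact}
Let $c>0$. If $q_k\le1+c/k$ for all $k$ and $P_N\to\infty$, then $W_N=\Omega(P_N^{2/3}N^{-2})$. If $q_k=1+c/k$, then $W_N=\Theta(N^{-2+2c/3})$.
\end{corollary}

\begin{proof}
Take $\varepsilon_k=\ln q_k\le c/k$ in Theorem~\ref{thm:lower}. The $i$th block sum is $\bO(1/i)$, and $\sum_{N/1000<k\le N}\varepsilon_k$ is bounded. This gives the first claim. For $q_k=1+c/k$, we have $P_N=\Theta(N^c)$, and Theorem~\ref{thm:upper} gives the matching upper bound.
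\end{proof}

\begin{corollary}[Summable growth is necessary]\label{cor:iff}
Let $q_k\in[1,\infty)$ be arbitrary. If $\prod_kq_k<\infty$, then $W_N=\bO(N^{-2})$. Otherwise $N^2W_N\to\infty$.
\end{corollary}

\begin{proof}
The first claim is \eqref{classical}. For the second, put
\[
b_i=\min\Big\{1,\sum_{i^3\le k<(i+1)^3}\ln q_k\Big\},\qquad B_i=1+b_1+\dots+b_i,
\]
so that $B_i\to\infty$. The series $\sum_ib_i/B_i$ diverges, since its terms with $i_1<i\le i_2$ sum to at least $1-B_{i_1}/B_{i_2}$. On the other hand, $\sum_i(b_i/B_i)^2\le\sum_i(1/B_{i-1}-1/B_i)\le1$. Choose $\varepsilon_k\in[0,\ln q_k]$ whose $i$th block sum is $b_i/B_i$, and apply Theorem~\ref{thm:lower}.
\end{proof}

The next result shows that the hypothesis of Theorem~\ref{thm:upper} cannot be weakened to $P_N=\bO(N^c)$. When the increases are rare, the orbit can receive each of them at the top of a flight.

\begin{theorem}[Exact rate for growth in jumps]\label{thm:jumps}
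Let $c>0$, let $q_k=2^c$ when $k$ is a power of two, and let $q_k=1$ otherwise. Then $W_N=\Theta(N^{-2+c})$, and the lower bound holds with $d=1$ and $h=0$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{classical}. Put $Q=2^{c/2}$, and define $\alpha\in(\frac12,1)$ by $\alpha^2=(Q+1)/(4Q+1)$. Take $k_j=\lceil\alpha2^{j+j_0}\rceil$ for $j\ge1$. Let $\varepsilon_k=\ln q_k$ for $k\ge k_1$, and $\varepsilon_k=0$ for $k<k_1$. For a large fixed $j_0$, this mesh is admissible; note that $n_1\ge n_0$ because $k_2\ge2k_1-1$.

Flight $j\ge1$ contains exactly one power of two, namely $k=2^{j+j_0}$. By \eqref{beta}, its position $s=s_k$ satisfies
\[
s=\frac{1-\alpha^2}{3\alpha^2}+\bO(j2^{-j})=\frac{Q}{Q+1}+\bO(j2^{-j}).
\]
Consequently,
\[
\Gamma_j=\frac{s^2+Q^2(1-s^2)}{1-(1-s)^2+Q^2(1-s)^2}=Q+\bO(j2^{-j}).
\]
The errors are summable and all $\Gamma_j\ge1$, so $\Pi_J\ge C^{-1}Q^J$. In Proposition~\ref{prop:chain}(i), $2^J$ is of order $N$, which gives $W_N\ge C^{-1}N^{c-2}$ for large $N$.
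\end{proof}

\section{Convergence on a Fixed Smooth Function}\label{sec:fixed}

The worst-case functions above change with $N$. On one fixed function, the stepsizes stay above a fixed positive number, and the margin in Lemma~\ref{lem:step}(ii) removes a definite amount of energy whenever the gradient is not small. This moves the threshold from $c=3$ to $c=9/2$.

\begin{theorem}[Convergence threshold]\label{thm:fixed}
Let $h=0$ and $\lambda_0>0$.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item {\bf Convergence:} If $q_k\le1+9/(2k)$ for all $k$, then $f(y_k)\to\min f$ for every smooth convex $f\colon\R^d\to\R$ with bounded level sets and every $x_1$.
\item {\bf Divergence:} If $q_k=1+c/k$ with $c>9/2$, there are $\eta>0$ and $x_1\in\R$ such that \eqref{alg} on $f=H_\eta$ satisfies $f(y_k)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i): Enlarge $L$, if necessary, so that Assumption~\ref{assum} holds. Theorem~\ref{thm:upper} with $c=9/2$ gives
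\begin{equation}\label{logsum}
\sum_{k\ge1}\frac{\|\nabla f(x_k)\|^2}{k}<\infty .
\end{equation}
Let $X^*$ be the compact set of minimizers, and put $\rho_k=\operatorname{dist}(x_k,X^*)$. By convexity, for every $\rho>0$,
\[
\operatorname{dist}(x,X^*)\ge\rho\quad\Longrightarrow\quad\|\nabla f(x)\|\ge g(\rho):=\min_{\operatorname{dist}(z,X^*)=\rho}\frac{f(z)-\min f}{\rho}>0 .
\]
Lemma~\ref{lem:step}(i)--(ii) implies
\[
\lambda_k\big(f(y_{k+1})-f(z)\big)+\tfrac12\|y_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-\frac{\|\nabla f(x_k)\|^2}{27L^2}.
\]
Taking for $z$ the projection of $x_k$ onto $X^*$, we get
\begin{equation}\label{near}
\lambda_k\delta_{k+1}\le\tfrac12\rho_k^2,\qquad\operatorname{dist}(y_{k+1},X^*)\le\rho_k,\qquad\|y_{k+1}-x_k\|\le2\rho_k .
\end{equation}
Next, put $E_k=\lambda_{k-1}\delta_k+\frac12\|y_k-y_{k-1}\|^2$ for $k\ge2$. Taking $z=y_k$ and using $\|x_k-y_k\|\le\|y_k-y_{k-1}\|$, we get
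\begin{equation}\label{local}
E_{k+1}\le q_kE_k-\frac{\|\nabla f(x_k)\|^2}{27L^2}.
\end{equation}

Fix $\zeta>0$. Given an integer $M\ge2$ and $\rho\in(0,1]$, call $k$ \emph{quiet} if $\rho_i\le\rho$ for all $k\le i<k+M$. If $k$ is quiet, then by \eqref{near} the points $y_{k+1},\dots,y_{k+M}$ lie in a set of diameter at most $B:=\operatorname{diam}X^*+2$. The $M-1$ increments $z_i=y_{i+1}-y_i$, $k<i<k+M$, therefore have norm at most $B$, and so does their sum. The momentum coefficients on this range lie in $[1-4/k,1]$. Hence, by \eqref{near}, consecutive increments differ by at most $2\rho+4B/k$, and
\[
\|z_{k+M-1}\|\le\frac{B}{M-1}+M\Big(2\rho+\frac{4B}{k}\Big).
\]
Choose $M$ large and then $\rho$ small. This estimate and \eqref{near} then give $E_{k+M}\le\zeta$ for all sufficiently large quiet $k$.

If $k$ is not quiet, \eqref{local} gives
\[
E_{k+M}\le\Big(1+\frac9{2k}\Big)^ME_k-\frac{g(\rho)^2}{27L^2}.
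\]
So for all large $k$, quiet or not, $E_k\le\zeta$ implies $E_{k+M}\le\zeta$.

There are arbitrarily large quiet indices. Otherwise every late block of $M$ iterations would contain a gradient of norm at least $g(\rho)$, contradicting \eqref{logsum}. Thus $E_k\le\zeta$ along an infinite arithmetic progression with difference $M$, and \eqref{local} yields $\limsup_kE_k\le\zeta$. Since $\zeta$ is arbitrary and $\delta_k\le3LE_k$, the claim follows.

Part (ii): Let $q_k=1+c/k$, for the moment with any $c>0$. Use the mesh \eqref{mesh} with $2<m\le3$ and $\omega=0$. Take $\varepsilon_k=\ln q_k$, except for finitely many terms that we set to zero so that all $\Delta_j\le1$. For large $j$, we have $\Delta_j=\bO(1/j)$, and $\varepsilon_k$ varies by a factor $1+\bO(1/j)$ on flight $j$. Hence \eqref{gain} and the first equality in \eqref{phase} give
\[
\ln\Gamma_j\ge\tfrac13\Delta_j-Cj^{-2},\qquad\text{and so}\qquad\Pi_j\ge C^{-1}k_j^{c/3}.
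\]
Moreover, $T_j\le n_jk_{j+1}\le Ck_j^{2-1/m}$ and $P_{k_{j+1}}/P_{k_j}\le C$. Proposition~\ref{prop:chain}(ii) therefore provides a model orbit with $x_1=1$ and
\begin{equation}\label{orbit}
|x_k|\ge\tfrac74\lambda_k\ge C^{-1}k^{\,c/3-2+1/m}\qquad\text{for all }k\ge1,
\end{equation}
where $C$ depends on $c$ and $m$.

If $c>9/2$, the exponent is positive for $m$ close enough to $2$. Scale the orbit so that its initial stepsize is the prescribed $\lambda_0$, and put $\eta=\frac17\inf_k|x_k|>0$. Lemma~\ref{lem:real}(i), whose proof does not use the normalization $x_1=1$, shows that this is a run of \eqref{alg} on $H_\eta$. Finally, $|y_{k+1}|\ge\frac37|x_k|\to\infty$.
\end{proof}

\begin{remark}[Smallest gradient]
Let $q_k=1+c/k$ with $0<c<9/2$. Theorem~\ref{thm:upper} gives
\[
\min_{k\le N}\|G_k\|^2\le CL^2R^2N^{-3+2c/3},
\]
and this exponent cannot be lowered. Indeed, put $\gamma=2-1/m-c/3>0$. The first $N$ points of the orbit \eqref{orbit} form a run on $H_\eta$ with $\eta=N^{-\gamma}/(7C)$. For large $N$, Assumption~\ref{assum} holds with $L=1/\eta$, and all $N$ gradients have squared norm $1=\eta^2L^2R^2$. As $m\downarrow2$, the exponent $2\gamma$ tends to $3-2c/3$.
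\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}

With its momentum unchanged, the accelerated method of \cite{RGM} keeps the worst-case rate $\bO(N^{-2})$ exactly when the product of the prescribed growth factors is finite. Beyond this point, the timing of the increases matters. A total growth of order $N^c$ costs a factor $N^{2c/3}$ when spread as $1+c/k$, and a factor $N^c$ when concentrated at the powers of two. In the first case, convergence on every fixed smooth problem with bounded level sets persists up to and including $c=9/2$.

Three questions remain open here. Our lower bounds use the maximal stepsize in \eqref{alg}, and backtracking on a fixed grid lacks the continuity needed in Lemma~\ref{lem:flight}; we do not know whether it has the same exact rates. Theorem~\ref{thm:fixed}(i) is proved only for $h=0$. Finally, for $0<c\le9/2$, the slowest possible decay of the objective on a single fixed function is not determined.

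\end{document}
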